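\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\loynes{\theta^*}
\def\I{\mathcal{I}}
\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Estimating Loynes' exponent without seeing a queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A link of capacity $N$ carries many independent sources, and only their total is observed. If overload is exponentially rare in $N$, the standard estimators of Loynes' exponent need exponentially many observations. We determine how many are really needed when the exponent is at most a given $\Theta$. For $O(N)$ sources that may be unbounded and dependent in time, under uniform moment, convergence and mixing conditions, uniformly consistent estimation is possible if and only if the number of observations outgrows every power of $N$. For sources that are i.i.d.\ in time with peak rate one, the number needed for accuracy $\epsilon$ is $(N/k)^{(1+o(1))k}$, where $k=\log(1/\epsilon)/\log\coth(\Theta/4)$, provided that $1\ll k\ll N$. For such sources we also find, on a logarithmic scale, the best worst-case rate function in the large deviation principle conjectured by Duffy and Meyn, and we identify the interval of exponents that a record of polynomial length cannot resolve.
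\end{abstract}

\section{Introduction}

A queue with stationary, ergodic increments $\{X(n)\}$ of negative mean has a stationary workload, distributed as $W=\sup_{n\ge0}\sum_{i=1}^nX(-i)$ \cite{Loynes}. With $S(n):=X(1)+\cdots+X(n)$, the scaled Cumulant Generating Function (sCGF) and Loynes' exponent are
\[
\lambda(\theta):=\lim_{n\to\infty}\frac1n\log E\bigl[e^{\theta S(n)}\bigr],
\qquad
\loynes:=\sup\{\theta:\lambda(\theta)\le0\}.
\]
Under regularity conditions near $\loynes$, Glynn and Whitt \cite{GW} showed that $x^{-1}\log P(W>x)\to-\loynes$.

Duffy and Meyn \cite{DM} asked how well $\loynes$ can be estimated from $X(1),\dots,X(n)$ when the law of the increments is unknown. They conjectured that there are estimators satisfying a Large Deviation Principle (LDP) whose rate function $J$ vanishes only at $\loynes$. The usual candidate is the plug-in estimator of Duffield et al.\ \cite{DLORT}, which for blocks of length one is $\sup\{\theta:n^{-1}\sum_{i\le n}e^{\theta X(i)}\le1\}$.

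\begin{theorem}[\cite{DMet,DM,DW}]
If $\{X(n)\}$ is i.i.d., then the plug-in estimators satisfy the LDP in $[0,\infty]$. If $|X(1)|$ is also bounded and bounded away from zero, then the rate function vanishes only at $\loynes$.
\end{theorem}

This result holds the queue fixed. The motivation, however, was admission control on links shared by many sources \cite{CKRWW,DLORT,GK}, where the probability of overload is exponentially small in the capacity $N$ \cite{BD}. Suppose that $P(X(1)\ge0)\le e^{-\gamma N}$. Until $n$ is of order $e^{\gamma N}$, every observed increment is likely to be negative. The plug-in estimate is then $+\infty$. The queue stays empty, so estimators based on its occupancy \cite{CKRWW} or its maximum \cite{ZG} have nothing to work with. For i.i.d.\ increments the rate function of the plug-in estimator satisfies
\begin{equation}
\label{eq:plugin}
J(\infty)\le-\log\bigl(1-e^{-\gamma N}\bigr).
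\end{equation}
These schemes can predict congestion only after they have seen it. The corresponding breakdown of empirical generating functions is studied in \cite{RAT}.

We show that, for independent sources satisfying the conditions given below, this exponential cost can be avoided, and we find the true cost. Section~\ref{sec:main} treats the sample complexity and the rate function. Section~\ref{sec:poly} describes what a record of polynomial length reveals about bounded sources without memory.

\section{Estimating Loynes' exponent at a multiplexer, the cost}
\label{sec:main}

A \emph{multiplexer of capacity $N$} is a queue with increments
\[
X(t)=\sum_iA_i(t)-N,
\]
where the finitely many \emph{sources} $\{A_i(t)\}$ are independent, stationary, non-negative processes. The observer knows $N$ and sees $X(1),\dots,X(n)$. The number of sources is unknown, and so are their laws, which need not be equal. Write $Y_i(t):=A_i(1)+\dots+A_i(t)$ and $Y(t):=\sum_iY_i(t)$.

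Fix $\Theta>0$. Throughout this section we assume that
\begin{equation}
\label{eq:adm}
\lambda(\Theta)\ge0\qquad\text{and}\qquad\min_{0\le\theta\le\Theta}\lambda(\theta)\le-\gamma N .
\end{equation}
Thus $\loynes$ is the unique zero of $\lambda$ in $(0,\Theta]$. The second condition is what we mean by exponentially rare overload, and by Jensen's inequality it implies $EY(1)<N$. The constant $\gamma$ is any number with $0<\gamma<-\min\lambda_0$, where
\[
\lambda_0(\theta):=c_0\log\frac{1+e^\theta}{2}-\theta
\]
and $c_0\in(1,2)$ is determined by $\lambda_0(\Theta)=0$.

We consider three classes of multiplexers satisfying \eqref{eq:adm}. Their parameters $\Theta'>\Theta$, $K\ge\max(3,e^{\Theta'})$, $R\ge1$, $a>0$ and $\delta_t\downarrow0$ are fixed and known.
\begin{itemize}
\item[$\I_N$:] \emph{Memoryless sources.} There are any number of sources, each i.i.d.\ in time with values in $[0,1]$.
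\item[$\M_N$:] \emph{Markov-modulated sources.} There are at most $KN$ sources. Each is a $[0,1]$-valued function of its own hidden stationary Markov chain on a standard Borel space, whose kernel satisfies
\begin{equation}
\label{eq:cross}
\Pi(x,E)\,\Pi(x',E')\le R\,\Pi(x,E')\,\Pi(x',E)
\end{equation}
for all states $x,x'$ and measurable sets $E,E'$.
\item[$\G_N$:] \emph{General sources.} There are at most $KN$ sources, possibly unbounded. For all $i$ and $t\ge1$ we have $Ee^{\Theta'Y_i(t)}\le K^t$; the function $t^{-1}\log Ee^{\theta Y_i(t)}$ is within $\delta_t$ of a limit $\lambda_i(\theta)$ on $[0,\Theta]$; and the $\beta$-mixing coefficient of the source satisfies $\beta_i(t)\le Kt^{-a}$.
\end{itemize}
An \emph{on-off} multiplexer is one whose sources are i.i.d.\ Bernoulli sequences. If it satisfies \eqref{eq:adm} and has at most $3N$ sources, then it lies in all three classes.

For a class $\mathcal C$, let $n^*(\mathcal C,\epsilon)$ be the least $n$ for which some estimator $\hat\theta$ satisfies $P(|\hat\theta-\loynes|>\epsilon)\le1/4$ throughout $\mathcal C$.

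\begin{theorem}
\label{thm:general}
For every $\epsilon>0$ there is a $\kappa$ such that $n^*(\G_N,\epsilon)\le N^\kappa$ for all large $N$. As $N\to\infty$, there are estimators based on $n(N)$ observations that are consistent uniformly over $\G_N$ if and only if $\log n(N)/\log N\to\infty$.
\end{theorem}

\begin{theorem}
\label{thm:sharp}
Let $N\to\infty$ and $\epsilon\to0$ with $\log(1/\epsilon)=o(N)$. Then
\begin{equation}
\label{eq:sharp}
\log n^*(\I_N,\epsilon)\sim k\log\frac Nk,
\qquad\text{where }k:=\frac{\log(1/\epsilon)}{\log\coth(\Theta/4)} .
\end{equation}
If also $\log\log(1/\epsilon)=o(\log N)$, then with $\eta_R:=2\arcsin(R^{-1/2})$,
\[
\frac{1-o(1)}{\log\coth(\Theta/4)}
\le\frac{\log n^*(\M_N,\epsilon)}{\log N\,\log(1/\epsilon)}
\le\frac{1+o(1)}{\log\coth(\pi\Theta/(4\eta_R))} .
\]
\end{theorem}

The same quantity governs the conjecture of \cite{DM}. Suppose that a sequence of estimators satisfies the LDP as $n\to\infty$ under each $P\in\I_N$, with rate function $J_P$. Its guaranteed rate at accuracy $\epsilon$ is
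\[
\underline J(N,\epsilon):=\inf_{P\in\I_N}\ \inf_{|x-\loynes_P|\ge\epsilon}J_P(x).
\]
For the plug-in estimator this is exponentially small in $N$, by \eqref{eq:plugin}.

\begin{theorem}
\label{thm:ldp}
For each large $N$ there is a sequence of estimators, not depending on $\epsilon$, that satisfies the LDP under every $P\in\I_N$ with a good rate function vanishing only at $\loynes_P$. In the regime of \eqref{eq:sharp} it has
\[
-\log\underline J(N,\epsilon)\sim k\log(N/k).
\]
In that regime, any estimators satisfying the LDP throughout $\I_N$ have $-\log\underline J(N,\epsilon)\ge(1-o(1))k\log(N/k)$.
\end{theorem}

The exponentially small probability of congestion can itself be estimated long before congestion occurs.

\begin{corollary}
\label{cor:busy}
There are $c,C>0$ such that the following holds for large $N$. From $\exp(C\log^2N)$ observations one can estimate $P(W>0)$ to within a factor $C$, with probability at least $3/4$ throughout $\I_N$. From $\exp(c\log^2N)$ observations one cannot do so even to within a factor $e^{\sqrt N}$.
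\end{corollary}

{\bf Related work.} The proofs draw on ideas from three areas. (I) Recovering a logarithmic generating function from a few Taylor coefficients across a zero-free region is Barvinok's interpolation method \cite{Barvinok}. Measured cumulants are used to locate such zeros in \cite{FG}, and extrapolation from noisy data is analyzed in \cite{DT}. (II) Sums of indicators with many equal moments are known to be close in total variation \cite{Roos,DP}, and Chebyshev polynomials are used in \cite{DKS} to show that their parameters are hard to learn. To obtain the constant in \eqref{eq:sharp} we need a Hellinger bound. (III) Our zero-free strip for Markov-modulated sources is an explicit instance of the complex cone arguments that extend Birkhoff's theorem \cite{Birkhoff,Rugh}. We know of no earlier determination of the sample complexity of $\loynes$ from aggregate traffic.

In what follows, constants $c,C,C_1,\dots$ may depend on the parameters of the class and on the map $\zeta$ defined below. They never depend on $N$ or on the integers $k$ and $m$.

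\medskip
{\bf The estimation scheme.} It is enough to estimate $\lambda$. Let $\vartheta$ minimize $\lambda$ on $[0,\Theta]$. By convexity and \eqref{eq:adm}, on $[\vartheta,\Theta]$ the function $\lambda(\theta)$ has the sign of $\theta-\loynes$, and
\begin{equation}
\label{eq:slope}
|\lambda(\theta)|\ge\gamma N\,|\theta-\loynes|/(\loynes-\vartheta).
\end{equation}
Hence if $\hat\lambda(0)=0$ and $\hat\theta:=\sup\{\theta\in[0,\Theta]:\hat\lambda(\theta)\le0\}$, then
\begin{equation}
\label{eq:invert}
|\hat\theta-\loynes|\le\frac{\Theta}{\gamma N}\sup_{[0,\Theta]}|\hat\lambda-\lambda| .
\end{equation}

The empirical generating function is reliable only near the origin. We use it there and continue it analytically. For $0<\eta\le\pi$ and $0<\varrho\le1$ let
\[
\zeta(w):=\frac{2\eta}{\pi}\log\frac{1+\varrho w}{1-\varrho w},
\qquad\text{with inverse}\qquad
w(z):=\frac1\varrho\tanh\frac{\pi z}{4\eta}.
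\]
Then $\zeta$ maps the unit disc conformally into the strip $|\im z|<\eta$. Call a random variable $Y$ \emph{$V$-regular} if $M(z):=Ee^{zY}$ is finite and non-zero on the image of the disc, and $\Lambda:=\log M$ satisfies
\[
\Lambda(\zeta(w))=\sum_{j\ge1}a_jw^j\qquad\text{with }|a_j|\le Vj^2 .
\]
In that case $|\Lambda|\le CV$ on a fixed disc about the origin, so that
\begin{equation}
\label{eq:quad}
|\Lambda(z)-\Lambda'(0)z|\le CV|z|^2\qquad\text{for }|z|\le c.
\end{equation}
Given $n$ independent copies of $Y$, let $\hat M$ be their empirical moment generating function, and let $\hat a_j$ be the Taylor coefficients of $\log\hat M(\zeta(w))$ at $0$. Each $\hat a_j$ is a fixed linear combination of the first $j$ sample cumulants. For an integer $k$, our estimate of $\Lambda$ is
\[
\hat\Lambda_k(\theta):=\sum_{j=1}^k\hat a_j\,w(\theta)^j .
\]

\begin{lemma}
\label{lem:est}
Let $Y$ be $V$-regular, $1\le k\le V$ and $0<\alpha<1$.
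\begin{itemize}
\item[(a)] If $n\ge C^k/\alpha$, then with probability at least $1-\alpha$,
\[
|\hat a_j-a_j|\le C^k(\alpha n)^{-1/2}(V/k)^{j/2}\qquad\text{for all }j\le k .
\]
\item[(b)] If $\omega:=w(\Theta)<1$ and $n\ge(CV/k)^k/\alpha$, then with probability at least $1-\alpha$,
\[
\sup_{[0,\Theta]}|\hat\Lambda_k-\Lambda|\le CVk^2\omega^k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=c\sqrt{k/V}$ with $c$ small, and put $G(w)=\hat M(\zeta(w))/M(\zeta(w))-1$. For $|w|=2r$ and $z=\zeta(w)$,
\[
E|G(w)|^2\le\frac1n\exp\bigl(\Lambda(2\re z)-2\re\Lambda(z)\bigr)\le\frac{e^{C_1k}}n
\]
by \eqref{eq:quad}, since the linear terms cancel. As $G(0)=0$, Parseval's identity and the Cauchy--Schwarz inequality bound $\sup_{|w|\le r}|G|^2$ by the mean of $|G|^2$ on $|w|=2r$. By Markov's inequality, with probability at least $1-\alpha$,
\[
\sup_{|w|\le r}|G|\le\delta:=\bigl(e^{C_1k}/(\alpha n)\bigr)^{1/2}.
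\]
The hypothesis on $n$ gives $\delta\le1/2$. Then $\log(1+G)$ is analytic and bounded by $2\delta$ on $|w|\le r$, and its Taylor coefficients are $\hat a_j-a_j$. Cauchy's estimate gives $|\hat a_j-a_j|\le2\delta r^{-j}$, which proves (a).

If the constant in (b) is large enough, (a) gives $|\hat a_j-a_j|\le\omega^k$ for $j\le k$. The omitted terms contribute at most $V\sum_{j>k}j^2\omega^j\le CVk^2\omega^k$.
\end{proof}

Aggregate traffic is regular because a product has no zeros where its factors have none.

\begin{lemma}
\label{lem:reg}
(a) Consider any number of independent Markov-modulated sources that satisfy \eqref{eq:cross} and have $EY(1)\le N$. Then $Y(t)$ is $88RNt$-regular, with $\varrho=1$ and $\eta=\eta_R$. Memoryless sources are the case $R=1$, $\eta=\pi$.

(b) For each $t$ there are $\eta$, $\varrho$ and $C$, with $w(\Theta)<1$, such that $Y(t)$ is $CN$-regular throughout $\G_N$ for every $N$.
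\end{lemma}

\begin{proof}
(a) Consider one source, given by a function $f$ of a chain with stationary law $\mu$. Then $Ee^{zY_i(t)}=\int u_t\,d\mu$, where $u_0=1$ and $u_{s+1}=\Pi(e^{zf}u_s)$. Put
\[
\tau=\frac{\sqrt R-1}{\sqrt R+1},\qquad\varphi_0=2\arctan\sqrt\tau,
\]
so that $\eta_R=\pi-2\varphi_0$. Let $|\im z|<\eta_R$. We claim that each $u_s$ is nowhere zero and takes its values in a closed sector of opening $\varphi_0$.

If this holds for $s$, then $v=e^{zf}u_s$ takes its values in a sector of some opening $\varphi\in(0,\pi-\varphi_0)$. After a rotation, $v=v_+e^{i\varphi/2}+v_-e^{-i\varphi/2}$ with $v_\pm\ge0$ and $v_++v_->0$. Thus $\Pi v$ is nowhere zero. By \eqref{eq:cross}, each of $\Pi v_\pm$ is either everywhere positive or identically zero. If one of them is zero, then $\arg\Pi v$ is constant. Otherwise \eqref{eq:cross} shows that $y=\log(\Pi v_+/\Pi v_-)$ has oscillation at most $\log R$, and $\arg\Pi v=\Psi(y)$, where
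\[
\Psi(y)=\arctan\Bigl(\tan\frac\varphi2\,\tanh\frac y2\Bigr),
\qquad
\Psi'(y)=\frac{\sin\varphi}{2(\cosh y+\cos\varphi)} .
\]
Since $\Psi'$ is even and decreasing in $|y|$, the oscillation of $\arg\Pi v$ is at most
\[
2\Psi\bigl(\tfrac12\log R\bigr)=2\arctan\bigl(\tau\tan(\varphi/2)\bigr)\le\varphi_0 .
\]
This proves the claim. Hence $Ee^{zY_i(t)}$, and therefore $Ee^{zY(t)}$, has no zeros in the strip.

Taking $E'$ to be the whole space in \eqref{eq:cross} and integrating gives
\begin{equation}
\label{eq:doeblin}
R^{-1}\mu\le\Pi(x,\cdot)\le R\mu .
\end{equation}
So $\Pi e^{\theta f}\le1+R(e^\theta-1)\int f\,d\mu$ for $\theta\ge0$. The cumulant generating function $\Lambda$ of $Y(t)$ therefore satisfies $\Lambda(\theta)\le RNte^\theta$ for all real $\theta$, and
\[
\re\Lambda(\zeta(w))\le\Lambda(\re\zeta(w))\le4RNt\,(1-|w|)^{-2}.
\]
Carath\'eodory's inequality states that $|a_j|r^j\le2\max_{|w|=r}\re\Lambda(\zeta(w))$. With $r=j/(j+1)$ it gives $|a_j|\le8eRNt(j+1)^2\le88RNt\,j^2$.

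(b) Fix $\Theta''\in(\Theta,\Theta')$ and let $M_i(z)=Ee^{zY_i(t)}$. Constants may now depend on $t$. For $|x|\le\Theta''$, the moment bound and Jensen's inequality give $c\le M_i(x)\le C$ and
\[
|M_i(x+iy)-M_i(x)|\le|y|\,E\bigl[Y_i(t)e^{\Theta''Y_i(t)}\bigr]\le C|y| .
\]
So for some $\eta\in(0,\pi]$ we have $\re M_i\ge c/2$ and $|\log M_i|\le C$ on the rectangle $|x|\le\Theta''$, $|y|\le\eta$. Choose $\varrho$ so that $\zeta(1)=\Theta''$. Then $w(\Theta)<1$ and $\zeta$ maps the disc into the rectangle. Cauchy's estimate gives $|a_j|\le CKN$.
\end{proof}

{\bf Multiplexers that cannot be told apart.} For laws on the integers let $h^2(P,Q):=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$. The laws of $n$ independent observations from $P$ and from $Q$ are within $\sqrt{nh^2}$ in total variation, and the two error probabilities of any test between them sum to at least
\begin{equation}
\label{eq:lecam}
\max\bigl(1-\sqrt{nh^2},\ \tfrac12(1-h^2/2)^{2n}\bigr);
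\end{equation}
see \cite[Chapter 2]{Tsybakov}. We identify a finite sequence with its generating function, and a multiplexer of memoryless sources with the law of $Y(1)$. Let $b_q$ be the Binomial$(q,1/2)$ law.

\begin{lemma}
\label{lem:hell}
Let $F$ and $G$ be laws on $\{0,\dots,d\}$, and suppose that $F$ gives each of these points mass at least $F_{\min}>0$. If $F(s)-G(s)=(s-1)^mU(s)$ for a polynomial $U$ whose coefficients have $\ell^1$ norm $\|U\|$, then
\[
h^2\bigl(F^{*L}*b_q,\;G^{*L}*b_q\bigr)\le L^2\,\frac{4^m\|U\|^2}{F_{\min}}\binom{q+m}{m}^{-1}.
\]
\end{lemma}

\begin{proof}
Replace the copies of $F$ by $G$ one at a time. As $h$ is a metric and is not increased by convolution, it suffices to treat $L=1$. We may assume $U\ne0$.

Let $D$ be the sequence with generating function $(s-1)^m((1+s)/2)^q$. Take independent fair bits $Z_1,\dots,Z_{q+m}$ with sum $Z$, and let $\chi$ be the average of $\prod_{l\in B}(2Z_l-1)$ over all sets $B$ of $m$ indices. Then $2^mE[\chi s^Z]$ is the generating function of $D$, so $D(j)=2^mb_{q+m}(j)E[\chi\mid Z=j]$. The products are orthonormal, and hence
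\[
\sum_j\frac{D(j)^2}{b_{q+m}(j)}\le4^mE\chi^2=4^m\binom{q+m}{m}^{-1}.
\]
The sequence $|U|*b_m$ is supported in $\{0,\dots,d\}$ and bounded by $\|U\|$, so it is at most $\|U\|F/F_{\min}$. Using this and then Cauchy--Schwarz in each term,
\[
h^2\le\sum\frac{(U*D)^2}{F*b_q}
\le\frac{\|U\|}{F_{\min}}\sum\frac{(U*D)^2}{|U|*b_{q+m}}
\le\frac{\|U\|^2}{F_{\min}}\sum\frac{D^2}{b_{q+m}} .\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:pair}
Let $\omega=\tanh(\Theta/4)$. There is an $m_0$ such that, for every integer $m$ with $m_0\le m\le N/m_0$, there are on-off multiplexers $P$ and $Q$ that satisfy \eqref{eq:adm}, have at most $3N$ sources each, and obey
\begin{gather*}
h^2(P,Q)\le2N^2\Bigl(\frac mN\Bigr)^m,\qquad
\loynes_P-\loynes_Q\ge\frac{\omega^m}{12m^2},\\
\lambda_Q(\theta)-\lambda_P(\theta)\ge\frac{N}{2m^2}\tanh^m\frac\theta4\qquad\text{for }\theta\ge0 .
\end{gather*}
\end{proposition}

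\begin{proof}
Let $T_m$ be the Chebyshev polynomial. For $y\in\{0,1\}$ we have $T_m(x)+y=2^{m-1}\prod_{j=1}^m(x-x_j)$ with all $x_j\in[-1,1]$. Therefore
\[
F_y(s):=2\Bigl(\frac{s-1}4\Bigr)^m\Bigl[T_m\Bigl(\frac{s+1}{s-1}\Bigr)+y\Bigr]
=\prod_{j=1}^m\Bigl(\frac{1+x_j}2+\frac{1-x_j}2\,s\Bigr)
\]
is the generating function of a sum of $m$ independent Bernoulli variables. The first and last coefficients of $F_0$ both equal $2\cdot4^{-m}$. Such sums are unimodal, so this is the smallest coefficient. Also $F_1(s)-F_0(s)=2\cdot4^{-m}(s-1)^m$.

Let $L=\lceil N/m^2\rceil$, $P=F_0^{*L}*b_q$ and $Q=F_1^{*L}*b_q$, where $q$ is the least integer for which $\lambda_P(\Theta)\ge0$. For $s=e^\theta$ and $w=\tanh(\theta/4)$ we have $(s+1)/(s-1)=(w+w^{-1})/2$, and $T_m$ takes the value $(w^m+w^{-m})/2$ there. Hence
\[
\lambda_Q(\theta)-\lambda_P(\theta)=L\log\Bigl(1+\frac{2w^m}{1+w^{2m}}\Bigr)\ge\frac{Lw^m}2,
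\]
which is the third inequality.

The $L$ groups contain $Lm\le2N/m_0$ sources in all. So $q/N=c_0+O(1/m_0)$, and both $\lambda_P/N$ and $\lambda_Q/N$ are within $O(1/m_0)$ of $\lambda_0$ on $[0,\Theta]$. For large $m_0$ it follows that \eqref{eq:adm} holds, that $N\le q\le2N$, and that there are at most $3N$ sources. Lemma~\ref{lem:hell} now gives
\[
h^2(P,Q)\le2L^2\binom{q+m}{m}^{-1}\le2N^2(m/N)^m .
\]

By the minimality of $q$ we have $\lambda_P(\Theta)\le\Theta$, so $\Theta-\loynes_P\le C/N$ by \eqref{eq:slope}. For large $m_0$ this implies $\tanh^m(\loynes_P/4)\ge\omega^m/2$, and hence $\lambda_Q(\loynes_P)\ge N\omega^m/(4m^2)$. Since $\lambda_Q'\le3N$, the second inequality follows.
\end{proof}

{\bf Proof of Theorem \ref{thm:general}.} Suppose that $n'$ blocks of equal length are separated by gaps of $g$ slots. The blocking inequality for $\beta$-mixing sequences \cite{Yu}, applied to each source, shows that their joint law is within total variation distance
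\begin{equation}
\label{eq:block}
n'\sum_i\beta_i(g)
\end{equation}
of the law of $n'$ independent blocks.

Fix $\epsilon$ and $\alpha$, and choose $t$ with $K\delta_t\le\gamma\epsilon/(2\Theta)$. Let $\Lambda_t$ be the cumulant generating function of $Y(t)$. Then $t^{-1}\Lambda_t(\theta)-N\theta$ is within $\gamma N\epsilon/(2\Theta)$ of $\lambda(\theta)$ on $[0,\Theta]$. By Lemmas \ref{lem:reg}(b) and \ref{lem:est}(b), there is a $k$, independent of $N$, such that $n'=O(N^k)$ independent copies of $Y(t)$ determine $\Lambda_t$ to the same accuracy with probability at least $1-\alpha$. A gap $g=O((n'N)^{1/a})$ makes \eqref{eq:block} at most $\alpha$. By \eqref{eq:invert}, the polynomial number $n'(t+g)$ of observations gives $|\hat\theta-\loynes|\le\epsilon$ with probability at least $1-2\alpha$. This proves the first assertion. If $\log n/\log N\to\infty$, we obtain uniform consistency by letting $\epsilon$ and $\alpha$ tend to zero slowly.

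Conversely, suppose that $n\le N^\kappa$ along a sequence $N\to\infty$. Apply Proposition~\ref{prop:pair} with a fixed $m>\max(m_0,\kappa+2)$. Then $nh^2(P,Q)\to0$, while $\loynes_P-\loynes_Q$ stays bounded away from zero. By \eqref{eq:lecam}, no estimator is consistent under both. \qed

\medskip
{\bf Proof of Theorem \ref{thm:sharp}.} Here $k$ is the number defined in \eqref{eq:sharp} and $\omega=\tanh(\Theta/4)$. Let $m$ be the largest integer with $\omega^m/(12m^2)>2\epsilon$, so that $m\sim k$. By Proposition~\ref{prop:pair} and \eqref{eq:lecam}, in both classes
\[
n^*\ge\frac1{4h^2(P,Q)}\ge\frac{(N/m)^m}{8N^2}.
\]
Since $m\to\infty$ and $m=o(N)$, we have $\log N=o(m\log(N/m))$. This gives both lower bounds.

For $\I_N$, apply Lemma~\ref{lem:est}(b) to $Y(1)$, which is $88N$-regular with $\eta=\pi$ and $\varrho=1$. By \eqref{eq:invert}, it suffices to use the least degree $k'$ with $Ck'^2\omega^{k'}\le\epsilon$. Then $k'\sim k$ and $n^*\le(CN/k')^{k'}$. As $N/k\to\infty$, this proves \eqref{eq:sharp}.

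For $\M_N$ we must also control the bias. Return to the functions $u_s$ in the proof of Lemma~\ref{lem:reg}, with $z=\theta$ real. By \eqref{eq:cross}, the range of $u\mapsto\Pi(e^{\theta f}u)$ has diameter at most $\log R$ in Hilbert's projective metric. Birkhoff's theorem \cite{Birkhoff} then says that this map contracts the metric by the factor $\tanh(\frac14\log R)=\tau$. Thus the smallest closed interval containing the values of $\log(u_{s+1}/u_s)$ has length at most $\tau^{s-1}\log R$. These intervals are nested, by positivity, and the $s$th contains $\log Ee^{\theta Y_i(s+1)}-\log Ee^{\theta Y_i(s)}$. They therefore shrink to the sCGF of the source. Summing over sources,
\[
\Bigl|\frac{\Lambda_{2t}(\theta)-\Lambda_t(\theta)}{t}-N\theta-\lambda(\theta)\Bigr|\le KN\tau^{t-1}\log R .
\]
With $t=\lceil C\log(1/\epsilon)\rceil$ this is at most $\gamma N\epsilon/(2\Theta)$.

Now estimate $\Lambda_t$ and $\Lambda_{2t}$ using Lemmas \ref{lem:reg}(a) and \ref{lem:est}(b), with $V=176RNt$ and $\alpha=1/12$. The degree that is needed satisfies
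\[
k'\sim\frac{\log(1/\epsilon)}{\log\coth(\pi\Theta/(4\eta_R))}.
\]
Since $t$ and $k'$ have the same order, $n'\le(CN)^{k'}$ independent blocks of length $2t$ suffice. By \eqref{eq:doeblin}, $\beta_i(g)\le(1-1/R)^g$, so a gap $g=O(k'\log N)$ makes \eqref{eq:block} at most $1/12$. Hence $\log n^*\le\log(n'(2t+g))\le(1+o(1))k'\log N$. \qed

\medskip
{\bf Proof of Theorem \ref{thm:ldp}.} For the last assertion, take the pair $P,Q$ used in the preceding proof. The second bound in \eqref{eq:lecam} and the LDP upper bound give $\underline J\le-2\log(1-h^2/2)\le2h^2$, and $-\log h^2\ge(1-o(1))k\log(N/k)$.

For the construction, let $\dist(\mu,\mu')$ be the largest difference between the characteristic functions of the laws $\mu$ and $\mu'$ on $[-1,1]$. This is a weakly continuous pseudo-metric. Put
\[
\Omega(x):=\sup\{|\loynes_P-\loynes_Q|:P,Q\in\I_N,\ \dist(P,Q)\le x\}.
\]
For fixed $N$, the moment generating functions of the members of $\I_N$ are entire, bounded by $\exp(Ne^{|z|})$, and at least $1$ on $[0,\Theta]$. So Vitali's theorem and \eqref{eq:invert} show that $\Omega(x)\to0$ as $x\to0$. We claim that, for a large constant $C_0$ and all integers $1\le m\le N/C_0$,
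\begin{equation}
\label{eq:modulus}
\Omega\Bigl(\bigl(m/(C_0N)\bigr)^{m/2}\Bigr)\le Cm^2\omega^m,\qquad\omega=\tanh(\Theta/4).
\end{equation}

To prove this, take $\eta=\pi$, $\varrho=1$ and $r=\sqrt{m/N}$, which is at most $\omega/9$ if $C_0$ is large. Let $\dist(P,Q)\le C_0^{-m/2}r^m$. On the segment $w\in[-ir,ir]$, the number $\zeta(w)$ is imaginary with modulus at most $4r$, so $|M_P(\zeta(w))|\ge e^{-C_1m}$ by \eqref{eq:quad}. Hence, for large $C_0$, the function
\[
\Lambda_Q(\zeta(w))-\Lambda_P(\zeta(w))=\sum_{j\ge1}e_jw^j,\qquad|e_j|\le176Nj^2,
\]
is bounded by $2e^{C_1m}C_0^{-m/2}r^m$ on the segment. Its Taylor polynomial of degree $2m$ is bounded there by the same quantity plus $CNm^2r^{2m}$. By Bernstein's inequality, a polynomial of degree $2m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2m}\le9^m$ on the unit disc, and so are its coefficients. Thus, for $j\le m$ and large $C_0$,
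\[
|e_j|\le9^m\bigl(2e^{C_1m}C_0^{-m/2}+CNm^2r^m\bigr)\le CNm^2\omega^m .
\]
It follows that $\sum_j|e_j|\omega^j\le CNm^2\omega^m$, and \eqref{eq:invert} gives \eqref{eq:modulus}.

We now extend $\loynes$ continuously to all laws, in the manner of McShane. The function $\psi(x):=\int_2^3\Omega(xy)\,dy$ is continuous, and $\Omega(2x)\le\psi(x)\le\Omega(3x)$. For any law $\mu$ on the line let
\[
\Phi(\mu):=\inf_{Q\in\I_N}\bigl\{\loynes_Q+\psi(\dist(\mu,Q))\bigr\}.
\]
As $\psi$ is uniformly continuous on $[0,2]$, the map $\Phi$ is weakly continuous. For $P,Q\in\I_N$ we have $\dist(P,Q)\le2\max(\dist(\mu,P),\dist(\mu,Q))$, so
\[
\loynes_P-\loynes_Q\le\psi(\dist(\mu,P))+\psi(\dist(\mu,Q)).
\]
Together with the choice $Q=P$ in the infimum, this gives
\begin{equation}
\label{eq:ext}
|\Phi(\mu)-\loynes_P|\le\Omega\bigl(3\dist(\mu,P)\bigr).
\end{equation}

Our estimator is $\Phi$ applied to the empirical law of $X(1)+N,\dots,X(n)+N$. By Sanov's theorem and the contraction principle \cite{DZ}, it satisfies the LDP with the good rate function $J_P(x)=\inf\{H(\mu|P):\Phi(\mu)=x\}$, where $H$ is relative entropy. Pinsker's inequality gives $H(\mu|P)\ge\dist(\mu,P)^2/2$, so by \eqref{eq:ext} the only zero of $J_P$ is $\loynes_P$. Finally, let $m\sim k$ be the least integer for which the right side of \eqref{eq:modulus} is below $\epsilon$. Then \eqref{eq:ext} yields $\underline J(N,\epsilon)\ge(m/(C_0N))^m/18$. \qed

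\medskip
{\bf Proof of Corollary \ref{cor:busy}.} We first check that, uniformly over $\I_N$ for large $N$,
\begin{equation}
\label{eq:BR}
cN^{-1/2}e^{\lambda(\vartheta)}\le P(W>0)\le CN^{-1/2}e^{\lambda(\vartheta)},
\end{equation}
where $\vartheta$ minimizes $\lambda$. Since $\lambda(\theta)\ge-N\theta$, we have $\gamma\le\vartheta\le\Theta$. Under the law tilted by $\vartheta$, the variable $Y(1)$ is a sum of independent $[0,1]$-valued terms with mean $N$ and variance $v=\lambda''(\vartheta)\le N$. As $|\lambda'''|\le\lambda''$, we also have $\gamma N\le\lambda(0)-\lambda(\vartheta)\le\Theta^2e^\Theta v/2$.

By the Berry--Esseen theorem, the tilted law of $X(1)$ gives mass at most $CN^{-1/2}$ to each unit interval, and mass at least $cN^{-1/2}$ to $(0,C_1]$ for a large constant $C_1$. Hence $P(X(1)>0)=e^{\lambda(\vartheta)}E_\vartheta[e^{-\vartheta X(1)};X(1)>0]$ obeys the bounds in \eqref{eq:BR}. The remaining contribution to $P(W>0)$ is at most $\sum_{t\ge2}e^{t\lambda(\vartheta)}$, which is negligible. This proves \eqref{eq:BR}.

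Lemma~\ref{lem:est}(b) with degree $\lceil C\log N\rceil$ estimates $\lambda$ on $[0,\Theta]$, and hence its minimum, to within $1$. This gives the first assertion. For the second, take $m=\lfloor c_1\log N\rfloor$ in Proposition~\ref{prop:pair}, with $c_1$ so small that $\tanh^m(\gamma/4)\ge N^{-1/3}$. Evaluating the third inequality at the minimizer of $\lambda_Q$ gives $\min\lambda_Q-\min\lambda_P\ge N^{2/3}/(2m^2)$. On the other hand, $h^2(P,Q)\le\exp(-\frac12c_1\log^2N)$ for large $N$. Now apply \eqref{eq:lecam} and \eqref{eq:BR}. \qed

\section{Records of polynomial length, the exact limit}
\label{sec:poly}

Polynomially many observations do not determine $\loynes$. What do they determine? In this section the sources are i.i.d.\ in time with values in $[0,1]$, and \eqref{eq:adm} is not assumed. The answer rests on the fact that, as far as its sCGF is concerned, every such source is a fractional population of on-off sources. This follows quickly from the classical theory of Pick functions and may well have been noticed before.

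\begin{lemma}
\label{lem:rep}
For every $[0,1]$-valued random variable $A$ there is a finite measure $\nu$ on $(0,1]$ such that $\log Ee^{\theta A}=\int\log(1+p(e^\theta-1))\,\nu(dp)$ for all real $\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg}(a), $M(z)=Ee^{zA}$ has no zeros in $|\im z|<\pi$. If $A'$ is an independent copy of $A$ and $z=x+iy$ with $0<y<\pi$, then
\[
\im\bigl(M'(z)\overline{M(z)}\bigr)=\tfrac12E\bigl[(A-A')\sin(y(A-A'))\,e^{x(A+A')}\bigr]\ge0 .
\]
So $f(s):=(M'/M)(\log s)$ is analytic off $(-\infty,0]$ and has non-negative imaginary part in the upper half plane. On $(0,\infty)$ it is non-decreasing with values in $[0,1]$. By \cite[Theorem 6.2]{SSV}, such a function is a complete Bernstein function:
\[
f(s)=f(0+)+bs+\int_{(0,\infty)}\frac{s}{s+t}\,\varsigma(dt)
\]
for some $b\ge0$ and some measure $\varsigma$. As $f\le1$, we have $b=0$ and $\varsigma$ is finite. Let $\nu$ be the image of $\varsigma$ under $t\mapsto1/(1+t)$, with an additional atom of mass $f(0+)$ at $1$. Then $f(e^\theta)=\int pe^\theta(1+p(e^\theta-1))^{-1}\nu(dp)$, and it remains to integrate in $\theta$.
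\end{proof}

Define the \emph{profile} of a multiplexer as $\sigma(dp):=N^{-1}p\sum_i\nu_i(dp)$. Its mass is the load $EY(1)/N$, and $\lambda=N\lambda_\sigma$, where
\[
\lambda_\sigma(\theta):=\int_{[0,1]}\ell(p,\theta)\,\sigma(dp)-\theta,
\qquad
\ell(p,\theta):=\int_0^{e^\theta-1}\frac{dv}{1+pv}.
\]
With $s_j:=\int p^j\,d\sigma$, for small $\theta$ we have
\begin{equation}
\label{eq:moments}
\lambda_\sigma(\theta)+\theta=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,s_{j-1}\,(e^\theta-1)^j .
\end{equation}
Thus $s_0,\dots,s_{k-1}$ carry the same information as the first $k$ cumulants of the traffic.

For any measure $\sigma$ on $[0,1]$ of mass less than one, $\lambda_\sigma$ is convex with $\lambda_\sigma'(0)<0$. It is therefore negative on an interval $(0,\loynes(\sigma))$ and positive beyond it. It follows that $\loynes(\sigma)\in(0,\infty]$ is weakly continuous in $\sigma$. Let $\mathcal S_k(\sigma)$ be the set of measures on $[0,1]$ that share the moments $s_0,\dots,s_{k-1}$ of $\sigma$. This set is compact and convex, so
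\[
I_k(\sigma):=\{\loynes(\sigma'):\sigma'\in\mathcal S_k(\sigma)\}
\]
is a compact interval in $(0,\infty]$.

Its end points are explicit. Since $(-1)^k\partial_p^k\ell(p,\theta)>0$ for $\theta>0$, the Markov--Krein theorem \cite[Chapter III]{KS} shows that the extreme values of $\lambda_{\sigma'}(\theta)$ on $\mathcal S_k(\sigma)$ are attained, for all $\theta>0$ at once, by the two principal representations of the moments. These are the Gauss and Lobatto quadrature rules of $\sigma$ when $k$ is even, and its two Radau rules when $k$ is odd.

The next theorem says that when $N^{k-2}\ll n\ll N^{k-1}$, the data locate $\loynes$ in $I_k(\sigma)$, and no better resolution can be guaranteed.

\begin{theorem}
\label{thm:stair}
Fix an integer $k\ge2$, and let $N\to\infty$ with $n=n(N)$.
\begin{itemize}
\item[(i)] If $n/N^{k-2}\to\infty$, there is an interval $\hat I$, computed from $X(1),\dots,X(n)$, with the following property. Whenever the profiles converge weakly to a measure $\sigma$ of mass less than one, $P(\loynes\in\hat I\subset O)\to1$ for every neighborhood $O$ of $I_k(\sigma)$ in $(0,\infty]$.
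\item[(ii)] If $n/N^{k-1}\to0$, let $\sigma$ have mass less than one and let $x,y\in I_k(\sigma)$. There are on-off multiplexers $P_N$ and $Q_N$ whose profiles converge to members of $\mathcal S_k(\sigma)$, whose exponents converge to $x$ and $y$, and for which the total variation distance between the laws of $X(1),\dots,X(n)$ tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\eta=\pi$ and $\varrho=1$. By \eqref{eq:moments}, the moments $s_0,\dots,s_{k-1}$ of the profile are fixed linear combinations of $a_1/N,\dots,a_k/N$. By Lemmas \ref{lem:reg}(a) and \ref{lem:est}(a), the same combinations of the $\hat a_j/N$ estimate them with an error of order $(N^{k-2}/n)^{1/2}$ in probability.

Consider the measures of mass less than one whose moments are within $(N^{k-2}/n)^{1/4}$ of these estimates. They form a convex set. Let $\hat I$ be the interval of their exponents, or $(0,\infty]$ if the set is empty. With probability tending to one, the set contains the true profile, and all its members have moments within $o(1)$ of those of $\sigma$. By compactness and continuity, every measure whose first $k$ moments are close enough to those of $\sigma$ has its exponent in $O$.

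(ii) Choose $\sigma',\sigma''\in\mathcal S_k(\sigma)$ with exponents $x$ and $y$, and fix $\delta>0$. By discretizing and rounding, choose for each integer $N_0$ finite families $(p_i)$ and $(q_i)$ in $(0,1)$ such that, as $N_0\to\infty$,
\[
N_0^{-1}\sum_ip_i\delta_{p_i}\to\sigma',\qquad N_0^{-1}\sum_iq_i\delta_{q_i}\to\sigma''.
\]
Then $\sum_ip_i^j-\sum_iq_i^j=o(N_0)$ for $1\le j\le k$. Add to both families $\lfloor\delta N_0\rfloor$ copies of each of $k$ fixed distinct points $x_1,\dots,x_k\in(0,1)$. The map $(x_l)_{l\le k}\mapsto(\sum_lx_l^j)_{j\le k}$ has a non-singular Jacobian there. So for large $N_0$, moving the added points of the second family by $o(1)$ makes the first $k$ power sums exactly equal. Fix such an $N_0$, large enough that the two weighted measures are within $O(\delta)$ of $\sigma'$ and $\sigma''$ in the bounded Lipschitz metric.

Let $F$ and $G$ be the laws of the two corresponding sums of Bernoulli variables. Equality of the power sums means that $F(s)-G(s)$ is divisible by $(s-1)^{k+1}$. Put $P_N=F^{*L}*b_q$ and $Q_N=G^{*L}*b_q$, with $L=\lfloor N/N_0\rfloor$ and $q=\lfloor\delta N\rfloor$. Apply Lemma~\ref{lem:hell}, exchanging $F$ and $G$ if the second family is the larger. It gives
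\[
nh^2(P_N,Q_N)=O\bigl(nN^2N^{-k-1}\bigr)\to0 .
\]
For large $N$ the profiles are within $O(\delta)$ of $\sigma'$ and $\sigma''$. Letting $\delta\to0$ slowly with $N$ and using the continuity of $\loynes(\cdot)$ completes the proof.
\end{proof}

{\bf Example.} Let $1\ll n\ll N$, so that $k=2$. Suppose that the traffic has mean $\rho N$ and variance $vN$ per slot, with $0<v<\rho<1$. Then $s_0=\rho$ and $s_1=\rho-v$. The principal representations are $v\delta_0+(\rho-v)\delta_1$ and $\rho\delta_p$, where $p=1-v/\rho$. The end points of $I_2$ are the positive roots of
\[
v(e^\theta-1-\theta)=(1-\rho)\theta
\qquad\text{and}\qquad
\frac\rho p\log\bigl(1+p(e^\theta-1)\bigr)=\theta,
\]
the second being infinite if $\rho\le p$. For sums of indicators, bounds of this two-moment type appear in \cite{Janson}. The first equation is the one given by Bennett's inequality, so Bennett's exponent is the largest that a record of this length can certify in the worst case. With $\rho=0.8$ and $v=0.4$ we find $I_2\approx[0.76,1.04]$. The Gaussian approximation $2(1-\rho)/v=1$ lies near the optimistic end of this interval.

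\medskip
{\bf Further questions.} For $R>1$ the two constants in Theorem~\ref{thm:sharp} differ. Our lower bound uses only memoryless sources, and our estimator uses only block sums. Can the joint cumulants at different lags narrow the gap? The lower bounds also rely on the sources being different from one another. How much cheaper is estimation when they are known to be identically distributed? Finally, Theorem~\ref{thm:ldp} concerns memoryless sources only, and we have not determined the best rate function for the other two classes.

\end{document}
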